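\documentclass[11pt]{article}
\usepackage{fullpage, amsmath, amssymb, amsthm, hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\hd}{\mathtt{H}}
\newcommand{\tl}{\mathtt{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{When to Bet Kelly on the Way to a Million Dollars:\\
A Trichotomy for Coin Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gambler bets repeatedly on a coin at favorable odds, and wants to reach a
target bankroll in the least expected number of rounds. Breiman conjectured
that she should make Kelly bets below some threshold, and try to finish in one
round above it. Hayes gave a counterexample, starting within one round of the
target. We ask whether the Kelly bet is at least exactly optimal when the
target is far away.

The answer depends on the number $\rho$ of Kelly wins that cancel one Kelly
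loss. If $\rho$ is an integer, the Kelly bet is optimal at every sufficiently
small bankroll. If $\rho$ is any other rational, it is optimal at most small
bankrolls, but not all. If $\rho$ is irrational, it is optimal only on a set
of measure zero. We also show that Breiman's conjecture fails in every
favorable coin game, and we solve Hayes's game exactly.
\end{abstract}

\section{The Question}

Suppose we are offered 3:1 odds on a fair coin, as often as we like, and we
want to turn a small bankroll into \$1M as quickly as possible on average.
The usual advice is the Kelly criterion~\cite{Kelly}, which here means always
staking a third of the bankroll. Breiman~\cite{Breiman} showed that this
wastes only a bounded expected number of rounds, however distant the target.
He conjectured that an exactly optimal strategy consists of two rules:
\begin{itemize}
\item Below some threshold, make the Kelly bet.
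\item Above it, make the \emph{bold} bet, which lands exactly on the target
if it wins.
\end{itemize}

Hayes~\cite{Hayes} disproved this for a coin that comes up heads with
probability $2/3$ and pays 2:1. His counterexample starts at $7/18$ of the
target, from where one win can end the game. It leaves open the possibility
that Breiman was wrong only about the endgame. Indeed, Hayes also proved that
Kelly betting is optimal in his game from every bankroll $2^{-k}$. So we ask
about the first rule on its own. \emph{In which games is the Kelly bet exactly
optimal once the target is far enough away?}

A \emph{coin game} is given by numbers $0<r<p<1$. Put $q=1-p$ and $s=1-r$.
With bankroll $x$, we may stake any $b\in[0,x]$ on heads, at odds $s:r$. The
bankroll then becomes $x+sb/r$ with probability $p$, and $x-b$ with
probability $q$. Let $T(x)$ be the least expected number of rounds needed to
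reach a bankroll of at least $1$. A stake is \emph{optimal at $x$} if some
optimal strategy from $x$ begins with it. The Kelly bet is $b=(1-d)x$, and it
multiplies the bankroll by $u$ or $d$, where
\[
u=\frac pr>1,\qquad d=\frac qs<1 .
\]
The number of Kelly wins that cancel one Kelly loss is
\[
\rho=\frac{\log(1/d)}{\log u}.
\]
Our main result answers the question for every coin game. We write $|\cdot|$
for Lebesgue measure.

\begin{theorem}\label{thm:main}
In a coin game, let $K$ be the set of $x\in(0,1)$ at which the Kelly bet is
optimal.
\begin{enumerate}
\item[(i)] If $\rho$ is an integer, then $K\supseteq(0,\xi)$ for some $\xi>0$.
\item[(ii)] If $\rho$ is rational but not an integer, then every interval
$(0,\xi)$ has an open subinterval disjoint from $K$. However,
$|(0,\xi)\setminus K|=O(\xi^{1+\delta})$ as $\xi\to0$, for some $\delta>0$.
\item[(iii)] If $\rho$ is irrational, then $|K|=0$.
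\end{enumerate}
\end{theorem}

Hayes's game has $\rho=1$. A coin with $p=4/7$ at 6:1 odds has $\rho=1/2$.
Our opening example has $\rho=\log_2(3/2)$, so there the usual advice is
suboptimal at almost every bankroll.

Part (iii) takes most of the work. Its proof also rules out smooth corrections
to the Kelly formula.

\begin{theorem}\label{thm:smooth}
Consider a coin game with $\rho$ irrational. As $x\to0$, the optimal stakes
are $(1-d+o(1))x$. Nevertheless, if $b(x)\in[0,x]$ is a $C^1$ function on an
open subinterval of $(0,1)$, and $b'$ never equals $-r/s$ or $1$, then $b(x)$
is optimal only on a set of measure zero. Furthermore, $T$ is not convex on
any open subinterval of $(0,1)$.
\end{theorem}

The two excluded slopes are those of rules that aim at a fixed bankroll after
a win, as the bold bet does, or after a loss.

Even when Breiman's first rule is right, his two kinds of bet are not enough.

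\begin{theorem}\label{thm:never}
In every coin game, there are arbitrarily small bankrolls from which no
strategy using only Kelly bets and bold bets is optimal.
\end{theorem}

Finally, Hayes's computer bounds on $T$ show an unexplained bump near
$x=0.41$. It is a triangle, with its apex at $11/27$.

\begin{theorem}\label{thm:hayes}
In Hayes's game ($p=2/3$, $r=1/3$), for $k\ge1$ and $2^{-k-1}\le x\le2^{-k}$,
\[
T(x)=\begin{cases}
\min\{\,20/3-6x,\ 14-24x\,\}&\text{if } 7/18\le x\le5/12,\\
3k+6-6\cdot2^kx&\text{otherwise.}
\end{cases}
\]
The Kelly bet is optimal throughout $(0,7/36]$, and nowhere in $(7/36,5/24)$.
\end{theorem}

Kelly betting is known to be exactly optimal when overshooting the target is
not an issue: for diffusions~\cite{HOPS}, for L\'evy markets in which the
Kelly bankroll has no upward jumps~\cite{KP}, and when overshoot earns a time
rebate~\cite{Aucamp}. Aucamp~\cite{Aucamp} also observed that without rebates
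Kelly betting is generally not optimal, and argued that, in a limited sense,
the difference is significant only in the endgame. In sequential testing,
Fischer and Ramdas~\cite{FR} improve on Kelly betting by reinvesting the
overshoot; for a coin, this changes only bets that could end the game.
Clerico et al.~\cite{CWAR} give a Bellman formulation for general rewards on
the hitting time, and study deadlines and discounting. We know of no earlier
determination of the coin games in which the Kelly bet exactly minimizes the
expected time far from the target.

\section{Preliminaries}

Besides Wald's identity and the Lebesgue density theorem, we need three
classical facts.

\begin{theorem}[Renewal theorem; see {\cite[Chapter 3]{Gut}}]\label{thm:renewal}
Suppose a random walk has bounded i.i.d.\ steps of positive mean, not supported
on any lattice $c\mathbb Z$. Then the amount by which it first exceeds $a$
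converges in distribution as $a\to\infty$.
\end{theorem}

\begin{theorem}[Kakeya~\cite{Kakeya}]\label{thm:kakeya}
If each term of a convergent positive series is at most the sum of the later
terms, then every number between $0$ and the total is the sum of a subseries.
\end{theorem}

\begin{theorem}[Continued fractions; see \cite{Khinchin}]\label{thm:cf}
If $\rho$ is irrational, there are infinitely many integers $N$ such that
$|i-j\rho|\ge1/(2N)$ for all integers $i,j$ with $0<|j|<N$.
\end{theorem}

Set $T(0)=\infty$ and $T(x)=0$ for $x\ge1$. We can copy the stakes of any
gambler who is no richer than we are, substituting the bold bet for any stake
that would overshoot. Hence $T$ is nonincreasing, and overshooting is never
needed. A bet that does not overshoot amounts to a \emph{split} of $x$: a pair
$(y,z)$ with $0\le z\le y\le1$ and $x=ry+sz$, giving the bankrolls after heads
and tails.

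Let $P$ be the law of the tosses, with expectation $\Exp$. Let $Q$ be the law
under which heads has probability $r$. A strategy without overshoot assigns a
bankroll $x_w$ to each word $w$ in $\hd,\tl$, so that $(x_{w\hd},x_{w\tl})$ is
a split of $x_w$. In particular, the bankroll is a $Q$-martingale. These
strategies form a compact set in the product topology, on which the expected
duration $\sum_wP(w)\one\{x_w<1\}$ is lower semicontinuous. So optimal
strategies exist, $T$ is lower semicontinuous, and
\[
T(x)=1+\min_{\text{splits }(y,z)}\bigl(pT(y)+qT(z)\bigr),\qquad 0<x<1 .
\]
A strategy is optimal exactly when it attains this minimum in every round of
the game. Wald's identity, applied to Kelly betting, gives
\begin{equation}\label{eq:upper}
T(x)\le\frac{\log(u/x)}{\mu},\qquad\text{where }\mu=p\log u+q\log d>0 .
\end{equation}
In particular $T(x)$ is finite, so an optimal split has $0<z<x<y$.

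Let $L(w)=P(w)/Q(w)$, and let $L_t$ be its value on the first $t$ tosses. Each
toss multiplies $L_t$ by $u$ or $d$. Following the method of Wald and
Wolfowitz~\cite{WW}, we put a price $\ell>0$ on each round, and define
\[
\Phi_\ell(x)=x+\ell\,T(x),\qquad G(\ell)=\min_{0<x\le1}\Phi_\ell(x),\qquad
W(\ell)=\ell+rG(u\ell)+sG(d\ell).
\]
Let $M(\ell)$ be the set of minimizers of $\Phi_\ell$ in $(0,1]$. The function
$G$ is concave and nondecreasing. Taking $x=\min(\ell,1)$ in \eqref{eq:upper}
shows that $G(\ell)=O(\sqrt\ell)$. Hence, for fixed $\ell$,
\begin{equation}\label{eq:tail}
\Exp_Q\,G(\ell L_t)=O\bigl((\sqrt{pr}+\sqrt{qs})^t\bigr),
\qquad\text{and}\qquad \sqrt{pr}+\sqrt{qs}<1 .
\end{equation}
For every split $(y,z)$ of $x$, we have the identity
\begin{equation}\label{eq:id}
x+\ell\bigl(1+pT(y)+qT(z)\bigr)=\ell+r\,\Phi_{u\ell}(y)+s\,\Phi_{d\ell}(z).
\end{equation}
The next two lemmas are the classical optimality of the one-sided sequential
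probability ratio test, in the form that we need.

\begin{lemma}\label{lem:price}
\begin{enumerate}
\item[(a)] If $\ell>\ell'$, $y\in M(\ell)$ and $z\in M(\ell')$, then $y\ge z$.
\item[(b)] $\Phi_\ell(x)\ge W(\ell)$ for $x<1$, and $G=\min(1,W)$. There is an
$\ell_*>0$ such that $W(\ell)-1$ has the sign of $\ell-\ell_*$, and
$|W(\ell)-1|\ge|\ell-\ell_*|$.
\item[(c)] If $x\in M(\ell)$ and $x<1$, then a split $(y,z)$ of $x$ is optimal
if and only if $y\in M(u\ell)$ and $z\in M(d\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), add the inequalities $\Phi_\ell(y)/\ell\le\Phi_\ell(z)/\ell$ and
$\Phi_{\ell'}(z)/\ell'\le\Phi_{\ell'}(y)/\ell'$.

For (b), applying \eqref{eq:id} to an optimal split gives
$\Phi_\ell(x)\ge W(\ell)$ for $x<1$. By (a), any $y\in M(u\ell)$ and
$z\in M(d\ell)$ form a split of $ry+sz$, so $G\le W$. Since $\Phi_\ell(1)=1$,
we get $G=\min(1,W)$. The last claim holds because $W$ is continuous,
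$W(0+)=0$, and $W(\ell)-\ell$ is nondecreasing.

In (c) we have $\Phi_\ell(x)=W(\ell)$ by (b). The left side of \eqref{eq:id}
takes this value exactly when the split is optimal. The right side does so
exactly when $y$ and $z$ are minimizers.
\end{proof}

\begin{lemma}\label{lem:sprt}
Let $\tau$ be a stopping time such that $\ell L_t\le\ell_*$ for $t<\tau$, and
$\ell L_\tau\ge\ell_*$ when $\tau<\infty$. Then $x=Q(\tau<\infty)$ belongs to
$M(\ell)$, and $T(x)=\Exp\tau$.
\end{lemma}

\begin{proof}
Put $x_w=Q(\tau<\infty\mid w)$. Changing a tail to a head strictly increases
all later values of $L_t$, so it cannot make a finite $\tau$ infinite. Thus
$x_{w\hd}\ge x_{w\tl}$, and $(x_w)$ is a strategy that reaches $1$ by time
$\tau$. So $T(x)\le\Exp\tau$.

We have $G(\ell L_t)=W(\ell L_t)$ for $t<\tau$, and $G(\ell L_\tau)=1$.
Iterating gives
\[
G(\ell)=\ell\,\Exp\min(\tau,t)+Q(\tau\le t)+\Exp_Q[G(\ell L_t);\,\tau>t].
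\]
By \eqref{eq:tail}, letting $t\to\infty$ gives
$G(\ell)=\ell\,\Exp\tau+x\ge\Phi_\ell(x)\ge G(\ell)$.
\end{proof}

\section{Rational Games}

In this section $\rho=n/m$ in lowest terms. Then $u=\gamma^m$ and
$d=\gamma^{-n}$ for some $\gamma>1$, and $S_t=\log_\gamma L_t$ is a random walk
with steps $+m$ and $-n$. For $k\in\mathbb Z$, define
\[
\tau_k=\min\{t\ge0:S_t\ge k\},\quad v_k=Q(\tau_k<\infty),\quad
I_k=[v_{k+1},v_k],\quad M_k=M(\ell_*\gamma^{-k}).
\]

\begin{lemma}\label{lem:fill}
For all $k$, we have $\{v_{k+1},v_k\}\subseteq M_k\subseteq I_k$. If
$k\ge m/(r^ns^m)$, then $M_k=I_k$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:sprt} applies to both $\tau_k$ and $\tau_{k+1}$ with
$\ell=\ell_*\gamma^{-k}$. This gives the first inclusion. Since
$v_k\in M_{k-1}$ and $v_{k+1}\in M_{k+1}$, Lemma~\ref{lem:price}(a) gives the
second.

Now let $k\ge m/(r^ns^m)$. Let $\mathcal A$ be the set of words along which
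$S$ stays below $k$ until the last toss, and then equals $k$. Given
$\mathcal A'\subseteq\mathcal A$, stop at $\tau_k$ if the tosses so far form a
word of $\mathcal A'$, and at $\tau_{k+1}$ otherwise. By Lemma~\ref{lem:sprt},
\[
v_{k+1}+(1-v_1)\sum_{w\in\mathcal A'}Q(w)\ \in\ M_k ,
\]
and the choice $\mathcal A'=\mathcal A$ gives $v_k$.

If $w\in\mathcal A$ has $i$ heads and $j$ tails, then the longer words
$\hd^a\tl^{j+m}\hd^{i+n-a}$, for $0\le a<k/m$, are also in $\mathcal A$. Their
total $Q$-probability is at least $(k/m)r^ns^mQ(w)\ge Q(w)$. Listing
$\mathcal A$ in order of length, we see from Theorem~\ref{thm:kakeya} that the
displayed numbers fill $I_k$.
\end{proof}

Thus $T$ is piecewise linear near $0$. By Lemma~\ref{lem:price}(c), for large
$k$ and $x\in I_k$,
\begin{equation}\label{eq:crit}
x\in K\quad\Longleftrightarrow\quad ux\in I_{k-m}\ \text{ and }\ dx\in I_{k+n}.
\end{equation}
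So it remains to see how close the breakpoints $v_k$ are to a geometric
progression.

\begin{lemma}\label{lem:geom}
Let $c_k=\gamma^kv_k$. Then $c_k=c+O(\theta^k)$ as $k\to\infty$, for some
$c>0$ and $\theta\in(0,1)$. If $m=1$, then $c_k=1$ for all $k\ge0$. If
$m\ge2$, then $c_k\ne c_{k-m}$ for arbitrarily large $k$.
\end{lemma}

\begin{proof}
Changing measure gives $c_k=\Exp\,\gamma^{k-S_{\tau_k}}$. When $m=1$ and
$k\ge0$ there is no overshoot, so $c_k=1$. In general, conditioning on the
first toss, or on $S_{\tau_1}$, gives
\[
c_k=p\,c_{k-m}+q\,c_{k+n}\qquad\text{and}\qquad
c_k=\sum_{j=1}^m P(S_{\tau_1}=j)\,c_{k-j}\qquad(k\ge1).
\]
Since $m$ and $n$ are coprime, each $j\in\{1,\dots,m\}$ can be reached by a run
of tails followed by a run of heads. So all weights in the second recurrence
are positive. Its companion matrix is therefore stochastic and primitive, and
$c_k$ converges geometrically to a positive limit $c$.

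Suppose $c_k=c_{k-m}$ for all large $k$. Then $c_k=c$ for all large $k$.
Running the first recurrence backwards gives $c_k=c$ for all $k\ge1-m$. But
$c_0=1$ and $c_{-1}=1/\gamma$, so $m=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
If $m=1$, the intervals $I_k$, $I_{k-m}/u$ and $I_{k+n}/d$ coincide for
$k\ge1$, and (i) follows from \eqref{eq:crit}.

In general, corresponding endpoints of these three intervals differ by
$O(\theta^k\gamma^{-k})$. Hence $|I_k\setminus K|=O(\theta^k\gamma^{-k})$.
Summing over those $I_k$ that meet $(0,\xi)$ gives the bound in (ii), with
$\gamma^{-\delta}=\theta$.

Finally, let $m\ge2$, and take a large $k$ with $c_k\ne c_{k-m}$. Both $I_k$
and $I_{k-1}$ have positive length. If $uv_k>v_{k-m}$, then \eqref{eq:crit}
excludes from $K$ all $x$ slightly below $v_k$. If $uv_k<v_{k-m}$, then
\eqref{eq:crit} for $I_{k-1}$ excludes all $x$ slightly above $v_k$.
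\end{proof}

In case (i) there might still seem to be hope for Breiman's conjecture. The
next lemma removes it.

\begin{lemma}\label{lem:integer}
Theorem~\ref{thm:never} holds when $\rho$ is an integer.
\end{lemma}

\begin{proof}
Here $I_k=[u^{-k-1},u^{-k}]$ for $k\ge0$. Lemmas~\ref{lem:price}(c)
and~\ref{lem:fill} have two consequences.
\begin{itemize}
\item If $x\in M_0$ and $x<1$, an optimal split has $z\in I_n$. So
$x\le r+sd=r+q$.
\item If the bold bet is optimal at $x\in M_k$, where $k\ge1$, then
$1\in I_{k-1}$ and $z\in I_{k+n}$. So $k=1$ and $x\ge r+q/u^2$.
\end{itemize}
Since $\mu=(p-nq)\log u>0$, we have $p>q$. Therefore
\[
(p+q/u)-(r+q)=(p-r)(1-q/p)>0 ,
\]
and we may choose $x_0$ with $r+q<x_0<p+q/u$. As $1/u=r+q/u$, we have
$1/u<x_0<1$. So $x_0u^{-k}\in I_k=M_k$ for all large $k$.

Suppose an optimal strategy from such a bankroll uses only Kelly and bold
bets, and follow it along a run of heads. At $x_0u^{-j}\in M_j$, with $j\ge1$,
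the bold bet is not optimal, because $x_0/u<r+q/u^2$. So the strategy makes
the Kelly bet, and $x_0u^{-j+1}\in M_{j-1}$. Eventually we find $x_0\in M_0$,
which contradicts $r+q<x_0<1$.
\end{proof}

In Hayes's game we can also handle the small values of $k$.

\begin{proof}[Proof of Theorem~\ref{thm:hayes}]
Here $m=n=1$ and $I_k=[2^{-k-1},2^{-k}]$ for $k\ge0$. Also $T(2^{-k})=3k$, by
\cite[Lemma 3.1]{Hayes} or Lemma~\ref{lem:sprt}. Let $\Lambda$ be the linear
interpolation of these values, so that $\Lambda(x)=3k+6-6\cdot2^kx$ on $I_k$.
Both endpoints of $I_k$ lie in $M_k$. It follows that $\ell_*=1/6$, and that
$T\ge\Lambda$ on $I_k$, with equality exactly on $M_k$. Define
\[
A_{-1}=\{1\},\qquad
A_0=[\tfrac12,\tfrac{16}{27}]\cup[\tfrac{11}{18},\tfrac23]\cup\{1\},\qquad
A_1=[\tfrac14,\tfrac7{18}]\cup[\tfrac5{12},\tfrac12],
\]
and $A_k=I_k$ for $k\ge2$. Adding intervals shows that
\[
A_k\setminus\{1\}=\tfrac13A_{k-1}+\tfrac23A_{k+1}\qquad(k\ge0).
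\]
(For $k=1$, a gap of length $1/162$ is bridged by an interval of length $1/12$.
For $k=2$, a gap of length $1/108$ is bridged by one of length $1/24$.)

So from $x\in A_k$ we can keep choosing splits with $y\in A_{k-1}$ and
$z\in A_{k+1}$. Each such split satisfies
$\Lambda(x)=1+\frac23\Lambda(y)+\frac13\Lambda(z)$. Since $\Lambda\ge0$, the
expected duration is at most $\Lambda(x)$. Thus $T=\Lambda$ on every $A_k$.

Now let $7/18\le x\le5/12$. The bold bet has $z=(3x-1)/2\in I_3$, and costs
$1+\frac13\Lambda(z)=14-24x$. Every other split has $y<1$, so
$\Phi_{1/3}(y)\ge W(1/3)=4/3$. That is, $T(y)\ge4-3y$. Also
$\Phi_{1/12}(z)\ge G(1/12)=3/4$, so $T(z)\ge9-12z$. Such a split therefore
costs at least
\[
1+\tfrac23(4-3y)+\tfrac13(9-12z)=\tfrac{20}3-6x .
\]
Equality holds for $y=2/3$, since then $z\in[1/4,7/24]\subseteq A_1$. This
proves the formula for $T$. It also shows that $M_k=A_k$ for $k\ge1$, and the
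claim about the Kelly bet follows from Lemma~\ref{lem:price}(c).
\end{proof}

For $1/2<x<1$ the bold bet is optimal \cite[Lemma 3.3]{Hayes}, so
$T(x)=1+\frac13T((3x-1)/2)$. This determines the remaining values in finitely
many steps. Note that Hayes's bankroll $7/18$ is the left foot of the bump,
and that his bound $T(7/18)\le13/3$ is an equality.

\section{Irrational Games}

From now on $\rho$ is irrational, and $\sigma=\max(r,s)$. Call $x\in(0,1)$
\emph{supported} if there are real numbers $\lambda$ and $C$ such that
\begin{equation}\label{eq:supp}
T(x')\ge T(x)-\lambda(x'-x)-C|x'-x|^{3/2}\qquad\text{for all $x'$ near $x$.}
\end{equation}
We first show that almost no bankroll is supported. We then show that a smooth
rule which is optimal on a set of positive measure would produce a set of
supported bankrolls of positive measure.

Our first lemma is in the spirit of \cite{Breiman} and \cite{Aucamp}.

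\begin{lemma}\label{lem:limit}
As $x\to0$, the optimal splits $(y,z)$ of $x$ satisfy $y/x\to u$ and
$z/x\to d$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first time that $\log L_t>a$. Put $R_a=\log L_\tau-a$ and
$V(a)=Q(\tau<\infty)$. A change of measure, Lemma~\ref{lem:sprt} with
$\ell=\ell_*e^{-a}$, and Wald's identity give
\[
V(a)=e^{-a}\,\Exp e^{-R_a},\qquad \mu\,T(V(a))=a+\Exp R_a .
\]
Since $R_a$ is bounded, both expectations converge as $a\to\infty$, by
Theorem~\ref{thm:renewal}. Because $T$ is monotone, it follows that
$h(x)=\mu T(x)+\log x$ has a finite limit as $x\to0$.

An optimal split has $0<z<y\le x/r$, and so
\[
p\log(y/x)+q\log(z/x)=\mu+ph(y)+qh(z)-h(x)\longrightarrow\mu .
\]
On the segment $r(y/x)+s(z/x)=1$, the left side is strictly concave, with
maximum $\mu$ at $(u,d)$.
\end{proof}

\begin{lemma}\label{lem:steep}
For every $x\in(0,1)$,
\[
D(x):=\sup_{x<x'\le1}\frac{T(x)-T(x')}{(x'-x)^{3/2}}=\infty .
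\]
Hence $T$ is strictly decreasing on $(0,1]$, and $\lambda>0$ whenever
\eqref{eq:supp} holds.
\end{lemma}

\begin{proof}
Suppose $D(x)<\infty$, and let $(y,z)$ be an optimal split of $x$. Using the
splits $(y',z)$ and $(y,z')$ at larger bankrolls, we get
\begin{align*}
T(y)-T(y')&\le(\sqrt r/u)\,D(x)\,(y'-y)^{3/2}&&(y\le y'\le1),\\
T(z)-T(z')&\le(\sqrt s/d)\,D(x)\,(z'-z)^{3/2}&&(z\le z'\le y).
\end{align*}
For $z'>y$, we can add the bounds on $T(z)-T(y)$ and $T(y)-T(z')$. Thus
$D(z)\le\sqrt\sigma D(x)/d$, and $D(y)\le\sqrt\sigma D(x)/u$ if $y<1$. Taking
$x'=1$ shows that $D\ge1$ everywhere. So an optimal strategy from $x$ satisfies
\begin{equation}\label{eq:smallL}
L(w)\le D(x)\,\sigma^{|w|/2}\qquad\text{whenever }x_w<1,
\end{equation}
where $|w|$ is the length of $w$. We will find a sequence of tosses that
violates this.

Along a run of tails, the bankroll decreases strictly to a limit $x_\infty$,
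and the stakes tend to $0$. If $x_\infty>0$, passing to the limit in
$T(x_w)=1+pT(x_{w\hd})+qT(x_{w\tl})$ gives $T(x_\infty+)=1+T(x_\infty+)$, which
is impossible. So $x_\infty=0$.

Fix $\kappa>1$ with $\kappa\sqrt\sigma<1$. By Lemma~\ref{lem:limit}, there is
a $\xi\in(0,r)$ such that, at bankrolls up to $\xi/r$, an optimal bet
multiplies the bankroll by a factor in $[(1+u)/2,\kappa u]$ on heads, and by
at most $\kappa d$ on tails. Let the coin show heads when the bankroll is at
most $\xi$, and tails otherwise. Then the game never ends. After an initial
run of tails, the bankroll stays at most $\xi/r$, and it exceeds $\xi$
infinitely often. At those times $L(w)\ge c\kappa^{-|w|}$, for a constant
$c>0$. This contradicts \eqref{eq:smallL}.

The last two claims follow because $D(x)$ would be finite if $T$ were constant
just to the right of $x$, or if \eqref{eq:supp} held with $\lambda\le0$.
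\end{proof}

A supported bankroll is nearly a local minimizer of $\Phi_{1/\lambda}$. The
next lemma says that optimal play turns it into nearly global minimizers.

\begin{lemma}\label{lem:spread}
Let $x$ satisfy \eqref{eq:supp}, let $\ell=1/\lambda$, and let $(x_w)$ be an
optimal strategy from $x$. There is a constant $C'$ such that
\[
\Phi_{\ell L(w)}(x_w)\le G(\ell L(w))+C'\sigma^{|w|/2}
\]
for every sufficiently long word $w$ such that the game has not ended at a
proper prefix of $w$.
\end{lemma}

\begin{proof}
Put $\varepsilon=1-d/u$. Say that $x$ is \emph{$(\ell,R)$-good} if
\[
\Phi_\ell(x')\ge\Phi_\ell(x)-\varepsilon R^{-1/2}|x'-x|^{3/2}
\qquad\text{for all $x'\in(0,1]$ with }|x'-x|\le R .
\]
The error term here is at most $\varepsilon|x'-x|$. Our $x$ is $(\ell,R)$-good
for some small $R$.

We claim that if $x<1$ is $(\ell,R)$-good, $(y,z)$ is an optimal split of $x$,
and $R'=R/\sigma$, then $y$ is $(u\ell,R')$-good and $z$ is $(d\ell,R')$-good.
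Given this, $x_w$ is $(\ell L(w),R\sigma^{-|w|})$-good, and the lemma follows
once $R\sigma^{-|w|}\ge1$.

Suppose $|y'-y|\le R'$ and $y'\ge z$. Then $(y',z)$ is a split of
$x'=x+r(y'-y)$, and $|x'-x|\le R$. By \eqref{eq:id},
\[
r\bigl(\Phi_{u\ell}(y')-\Phi_{u\ell}(y)\bigr)\ge\Phi_\ell(x')-\Phi_\ell(x)
\ge-\varepsilon R^{-1/2}r^{3/2}|y'-y|^{3/2}.
\]
This gives the inequality required of $y$, for $y'\ge z$. In the same way we
get the inequality required of $z$, for $z'\le y$.

The remaining comparisons cannot be made directly, since they would be bets on
tails. Suppose $y-R'\le y'<z$. The inequality for $z$, at the point $y'$, gives
\[
d\ell\,(T(y')-T(z))\ge(1-\varepsilon)(z-y')=(d/u)(z-y').
\]
So $\Phi_{u\ell}(y')\ge\Phi_{u\ell}(z)$, and the inequality for $y$ at $y'$
follows from the one at $z$. Similarly, suppose $y<z'\le z+R'$. The inequality
for $y$, at the point $z'$, gives
\[
u\ell\,(T(y)-T(z'))\le(1+\varepsilon)(z'-y)\le(u/d)(z'-y).
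\]
So $\Phi_{d\ell}(z')\ge\Phi_{d\ell}(y)$, and the inequality for $z$ at $z'$
follows from the one at $y$.
\end{proof}

This forces the game to end almost exactly when $L_t$ crosses a fixed level.
When $\rho$ is irrational, there are too few ways for that to happen.

\begin{lemma}\label{lem:null}
The set of supported bankrolls has measure zero.
\end{lemma}

\begin{proof}
Let $x$ be supported, and use the notation of Lemma~\ref{lem:spread}. Let
$\tau$ be the duration of the game, and put $\delta_t=C'\sigma^{t/2}$. Fix
$\theta<1$, independent of $x$, and larger than both $\sqrt\sigma$ and
$\sqrt{pr}+\sqrt{qs}$. The bankroll is a $Q$-martingale, and for large $t$ it
is at most $G(\ell L_t)+\delta_t$ on $\{\tau>t\}$. By \eqref{eq:tail},
\begin{equation}\label{eq:approx}
0\le x-Q(\tau\le t)\le\theta^t\qquad\text{for all large }t .
\end{equation}

Next, for large $t$, Lemmas~\ref{lem:spread} and~\ref{lem:price}(b) give
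\begin{align*}
\tau=t&\ \Longrightarrow\ W(\ell L_t)\ge1-\delta_t
\ \Longrightarrow\ \ell L_t\ge\ell_*-\delta_t,\\
\tau>t&\ \Longrightarrow\ W(\ell L_t)\le1+\delta_t
\ \Longrightarrow\ \ell L_t\le\ell_*+\delta_t .
\end{align*}
Say that a word with $i$ heads and $j$ tails has \emph{type} $(i,j)$. Call this
type \emph{doubtful} if $|\ell u^id^j-\ell_*|\le\delta_{i+j}$. When play
reaches a long word whose type is not doubtful, the game ends there if and
only if $L_t>\ell_*/\ell$.

Take a large $N$ from Theorem~\ref{thm:cf}, and let
$k=\lfloor N^{1/17}\rfloor$. Two distinct doubtful types $(i,j)$ and
$(i',j')$, with lengths in $(k,k^{16}]$, would satisfy
\[
|(i-i')-(j-j')\rho|=O(\delta_k)=o(1/N).
\]
This is impossible, since $|j-j'|<N$. So at least one of the ranges $(k,k^4]$
and $(k^4,k^{16}]$ contains the length of no doubtful type. Renaming $k$ if
necessary, we conclude that $\tau$ has the following property for infinitely
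many $k$:
\begin{itemize}
\item[$(*_k)$] For some $a$, and all $t\in(k,k^4]$, on the event
$\{\tau\ge t\}$ we have $\tau=t$ if and only if $L_t>a$.
\end{itemize}

Let $F_k$ be the set of values of $Q(\tau\le k^4)$, over all stopping times
satisfying $(*_k)$. To count these values, let $e(i,j)$ be the number of words
of type $(i,j)$ at which $\tau$ stops, and $c(i,j)$ the number at which it has
not yet stopped. For $(i,j)\ne(0,0)$,
\[
e(i,j)+c(i,j)=c(i-1,j)+c(i,j-1),
\]
and $Q(\tau\le k^4)=\sum_{i+j\le k^4}e(i,j)r^is^j$. So this probability is
determined by the numbers $e(i,j)$ for $i+j\le k$, together with the position
of $a$ among the numbers $u^id^j$ for $i+j\le k^4$. Hence
\[
\#F_k\le(2^k+1)^{(k+1)^2}\bigl((k^4+1)^2+1\bigr)=2^{O(k^3)} .
\]
By \eqref{eq:approx}, every supported $x$ is within $\theta^{k^4}$ of $F_k$
for infinitely many $k$. Since $\sum_k\#F_k\,\theta^{k^4}<\infty$, the
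Borel--Cantelli lemma completes the proof.
\end{proof}

Our last lemma is a statement of real analysis. If a smooth rule were optimal
on a whole interval, a second derivative test would show that $T$ is convex or
concave near the resulting bankrolls. A set of positive measure looks like an
interval when magnified, and we use this at every scale. The method, a
compactness argument followed by a Campanato iteration~\cite{Campanato}, is
borrowed from regularity theory.

\begin{lemma}\label{lem:reg}
Let $J$ be a compact interval. Let $\varphi,\psi\in C^1(J)$ have nowhere
vanishing derivatives, with $\varphi(x)+\psi(x)=x$. Let $f,g$ be bounded Borel
functions on $J$, and let $B\subseteq J$ be a Borel set such that
\begin{equation}\label{eq:exch}
f(y)+g(z)\ge f(x)+g(x)\qquad\text{whenever }x\in B,\ \ y,z\in J,\ \
\varphi(y)+\psi(z)=x .
\end{equation}
Then, for almost every $x\in B$, there are real numbers $\lambda$ and $C$ with
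\[
f(y)\ge f(x)+\lambda(\varphi(y)-\varphi(x))-C|y-x|^{3/2}
\qquad\text{for all $y$ near $x$.}
\]
\end{lemma}

\begin{proof}
Write $3I$ for the closed interval with the same center as $I$ and three times
its length. When $3I\subseteq J$, define
\[
\omega(I)=\frac1{|I|}\ \inf_{\lambda,c,c'}\ \sup_{B\cap3I}\
\max\bigl\{|f-\lambda\varphi-c|,\ |g-\lambda\psi-c'|\bigr\},
\]
where an empty supremum is $0$. The \emph{children} of $I$ are the $10^6$
equal intervals into which it divides. Call $I$ \emph{$\eta$-full} if
$3I\subseteq J$, $|I|\le\eta$ and $|3I\setminus B|\le\eta|I|$.

\medskip\noindent{\bf Step 1:} \emph{There is an $\eta\in(0,1)$ such that every
$\eta$-full interval $I$ satisfies}
\begin{equation}\label{eq:children}
\sum_{I'\text{ a child of }I}\omega(I')\le100\,\omega(I).
\end{equation}

Suppose instead that \eqref{eq:children} fails for $(1/n)$-full intervals
$[a_n,a_n+h_n]$. Their values $\omega_n$ of $\omega$ are positive, since
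$\omega(I)=0$ forces $\omega(I')=0$ for all children. For $t\in[-1,2]$, put
\[
\varphi_n(t)=\frac{\varphi(a_n+h_nt)-\varphi(a_n)}{h_n},\qquad
f_n(t)=\frac{(f-\lambda_n\varphi-c_n)(a_n+h_nt)}{h_n\omega_n}.
\]
Define $\psi_n$ and $g_n$ likewise, with the same $\lambda_n$ and a constant
$c_n'$. Let $B_n=\{t\in[-1,2]:a_n+h_nt\in B\}$. We choose the constants so
that $|f_n|,|g_n|\le2$ on $B_n$. The rescaled objects still satisfy
\eqref{eq:exch}.

Passing to a subsequence, we may assume that $\varphi_n\to\alpha t$ and
$\psi_n\to\beta t$ in $C^1$, where $\alpha+\beta=1$ and $\alpha\beta\ne0$. We
may also assume that $f_n\one_{B_n}\to f_\infty$ and
$g_n\one_{B_n}\to g_\infty$ weak-$*$ in $L^\infty$.

We will use the following averaging principle. Suppose $\chi_n\to\chi$ in
$C^1$ on a compact interval $U$, where $\chi:U\to(-1,2)$ is affine and
nonconstant. By a change of variables, $\chi_n(t)\in B_n$ outside a set of
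measure $o(1)$, and
\[
\int_U(f_n\one_{B_n})\circ\chi_n\longrightarrow\int_Uf_\infty\circ\chi .
\]
The same holds for $g_n$. So we may average \eqref{eq:exch} over such a
parameter, discard the parameter values at which some argument is outside
$B_n$, and pass to the limit.

First apply this with $h$ fixed, $x$ as the parameter, and
\begin{equation}\label{eq:yz}
y=\varphi_n^{-1}(\varphi_n(x)+h),\qquad z=\psi_n^{-1}(\psi_n(x)-h).
\end{equation}
We obtain
\[
f_\infty(x+h/\alpha)+g_\infty(x-h/\beta)\ge f_\infty(x)+g_\infty(x)
\]
for almost every $x$ such that all arguments lie in $(-1,2)$. After
mollification this holds at every interior $x$ for all small $h$, with
equality at $h=0$. The first and second derivative tests therefore give, in
the sense of distributions,
\[
\frac{f_\infty'}{\alpha}=\frac{g_\infty'}{\beta},\qquad
0\le\frac{f_\infty''}{\alpha^2}+\frac{g_\infty''}{\beta^2}
=\frac{f_\infty''}{\alpha^2\beta}.
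\]
So we may take $f_\infty$ and $g_\infty$ to be continuous on $(-1,2)$. Each is
convex or concave, each is bounded by $2$ in absolute value, and
$\beta f_\infty-\alpha g_\infty$ is constant.

Next we show that the convergence is locally uniform on $B_n$. Let
$x_n\in B_n$ and $x_n\to x_0\in(-1,2)$. In \eqref{eq:exch}, take $y=x_n$ and
$x=\varphi_n(x_n)+\psi_n(z)$, and average over $|z-x_0|\le t$. Letting
$n\to\infty$, and then $t\to0$, gives $\liminf f_n(x_n)\ge f_\infty(x_0)$.
Symmetrically, $\liminf g_n(x_n)\ge g_\infty(x_0)$. On the other hand, taking
$x=x_n$ in \eqref{eq:yz} and averaging over $|h|\le t$ gives, in the same way,
\[
\limsup\,\bigl(f_n(x_n)+g_n(x_n)\bigr)\le f_\infty(x_0)+g_\infty(x_0).
\]
Hence $f_n-f_\infty$ and $g_n-g_\infty$ tend to $0$ uniformly on
$B_n\cap[-1/2,3/2]$.

By symmetry, assume $|\alpha|\ge|\beta|$. For a child $I'$ of $[0,1]$, consider
the right tangent lines to $f_\infty$ and $g_\infty$ at its center. Their
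slopes are $\lambda\alpha$ and $\lambda\beta$ for a single $\lambda$. Using
this $\lambda$ in the definition of $\omega$, we see that the rescaled value
of $\omega(I')$ has upper limit at most $3/2$ times the variation of
$f_\infty'$ on the interior of $3I'$. On $[-1/2,3/2]$ the slope of $f_\infty$
is monotone and lies in $[-8,8]$. No point is interior to more than three of
the intervals $3I'$. So the ratio of the left side of \eqref{eq:children} to
$\omega_n$ has upper limit at most $\frac32\cdot3\cdot16=72$, a contradiction.

\medskip\noindent{\bf Step 2:} \emph{Let $I_k(x)$ be the interval containing
$x$ in the grid of mesh $h_k=10^{-6k}$. For almost every $x\in B$ and all large
$k$, this interval is $\eta$-full and $\omega(I_k(x))\le h_k^{1/2}$.}

Fix $k_0$. For $k\ge k_0$, consider the grid intervals of level $k$ that are
$\eta$-full, and whose ancestors back to level $k_0$ are all $\eta$-full. By
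\eqref{eq:children}, their values of $\omega$ sum to $O(100^k)$. So those with
$\omega>h_k^{1/2}$ have total length
\[
O\bigl(100^k\,h_k^{-1/2}\,h_k\bigr)=O(10^{-k}).
\]
By the Borel--Cantelli lemma, almost no point lies in infinitely many of them.
If $x$ is a density point of $B$, then $I_k(x)$ is $\eta$-full from some level
$k_0$ on. Taking the union over $k_0$ finishes this step.

\medskip\noindent{\bf Step 3:} \emph{The lemma holds at every density point
$x\in B$ that satisfies Step 2.}

For large $k$, choose $\lambda_k$ so that $f-\lambda_k\varphi$ and
$g-\lambda_k\psi$ vary by at most $4h_k^{3/2}$ on $B\cap3I_k(x)$. The subset
$B\cap3I_{k+1}(x)$ contains two points at least $h_{k+1}$ apart, and
$|\varphi'|$ is bounded below. So $\lambda_{k+1}-\lambda_k=O(h_k^{1/2})$, and
$\lambda_k=\lambda+O(h_k^{1/2})$ for some $\lambda$. Put
\[
\tilde f=f-f(x)-\lambda(\varphi-\varphi(x)),\qquad
\tilde g=g-g(x)-\lambda(\psi-\psi(x)).
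\]
For $x'\in B$, choosing $k$ with $h_{k+1}<|x'-x|\le h_k$ shows that
$\tilde f(x')$ and $\tilde g(x')$ are $O(|x'-x|^{3/2})$.

Now let $y\ne x$ be any point sufficiently near $x$. Since $x$ is a density
point and $\psi$ is bi-Lipschitz, there is a $z\in B$ with $|z-x|\le|y-x|$ such
that $x'=\varphi(y)+\psi(z)$ is also in $B$. Note that $|x'-x|=O(|y-x|)$. The
functions $\tilde f,\tilde g$ satisfy \eqref{eq:exch}, so
\[
\tilde f(y)\ge\tilde f(x')+\tilde g(x')-\tilde g(z)\ge-C|y-x|^{3/2}.\qedhere
\]
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
The first claim is Lemma~\ref{lem:limit}. The last follows from
Lemma~\ref{lem:null}, since every point of an open interval of convexity is
supported.

Given the rule $b$, let $Y(x)=x+sb(x)/r$ and $Z(x)=x-b(x)$. By hypothesis, $Y'$
and $Z'$ never vanish. Since $T$ is strictly decreasing, a stake that
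overshoots is worse than the bold bet. Also, $Y(x)=1$ for at most one $x$. So
we need only consider the open set on which $0<Z<Y<1$. Cover it by countably
many compact subintervals $J$ with $\max_JZ<\min_JY$.

On such an interval, let $B$ be the set where $b$ is optimal, and put
\[
\varphi=rY,\qquad\psi=sZ,\qquad f=p\,T\circ Y,\qquad g=q\,T\circ Z .
\]
If $\varphi(y)+\psi(z)=x$, then $(Y(y),Z(z))$ is a split of $x$. So
\eqref{eq:exch} holds. By Lemma~\ref{lem:reg}, $Y(x)$ is supported for almost
every $x\in B$. Since $Y$ is a diffeomorphism onto its image,
Lemma~\ref{lem:null} gives $|B|=0$.
\end{proof}

Taking $b(x)=(1-d)x$ proves Theorem~\ref{thm:main}(iii). Consequently, whenever
$\rho$ is not an integer, there are arbitrarily small bankrolls outside $K$.
No bold bet is available below $r$, so together with Lemma~\ref{lem:integer}
this proves Theorem~\ref{thm:never}.

Our argument says nothing about the size of $K$ in an irrational game beyond
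its measure. We do not know its Hausdorff dimension, or even whether it must
accumulate at $0$. We have also not treated games with more than two outcomes.
There a single stake no longer controls each outcome, so the construction in
Lemma~\ref{lem:sprt} is not available.

\end{document}
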